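\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Random singular value spectra and two-by-two tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Bouchaud, Laloux, Miceli and Potters, also known as Wachter's law, for the singular values of the cross-correlation matrix of two large, unrelated sets of time series. We contract the input series along the span of the output series, and arrange four traces in a two-by-two table. The margins and the odds ratio of this table can be read off from a single identity, and they determine the spectrum. The proof gives almost sure convergence, needs only two moments for the inputs, and allows arbitrary outputs. It uses no free probability, no joint eigenvalue density and no comparison with Gaussian data.
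\end{abstract}

\section{Introduction}

Two long lists of time series will look correlated on a finite sample even when they have nothing to do with each other. To interpret the correlations between $N$ inputs and $M$ outputs observed $T$ times, one must therefore know what chance alone produces. Bouchaud, Laloux, Miceli and Potters \cite{BLMP} answered this question when $N$ and $M$ are proportional to $T$, by giving the limiting density of the singular values of the whitened cross-correlation matrix. Their formula is Eq.~(\ref{result}) below. These singular values are the sample canonical correlations of statistics, and for Gaussian data their limiting law goes back to Wachter \cite{Wachter}.

The known derivations come in several stages. The one in \cite{BLMP} takes for granted that two projectors are asymptotically free, and applies Voiculescu's multiplication theorem (see also \cite[Example 3.6.7]{VDN}). The multiplication theorem can be replaced by a moment recursion \cite{Kunisky}, but freeness still has to be established for the data at hand (see \cite{Probes} for a recent result of this kind). For Gaussian data one can instead compute the joint law of the singular values, which is a Jacobi ensemble, and then study its limit \cite{Collins,BG}. Yang and Pan \cite{YP} proved almost sure convergence for independent, identically distributed entries of finite variance. They do so by a comparison with the Gaussian case, which is needed as an input; the same strategy is followed in \cite{Zhang}.

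In this paper we reach the finite variance statement directly. The tools are old: we remove one vector at a time, as in the resolvent proofs of the Mar\v{c}enko-Pastur law \cite{SB,Yaskov}. The closest earlier calculation is that of Derezi\'nski, Liang, Liao and Mahoney \cite{DLLM}, who use this method to find the mean projector on the span of sub-Gaussian vectors. Our odds relation, Eq.~(\ref{odds}), is what their formula gives for a covariance matrix with two eigenvalues. What we add is the observation that this one relation contains the whole singular value spectrum, and a proof of it in a few lines that requires only two moments.

We first fix the model, then derive the spectrum, and end with some applications and comments. For completeness, the Appendix treats the version of the statement in which freeness is the hypothesis.

\section{Mathematical formulation of the benchmark}

Let $X$ be the $N\times T$ matrix of inputs and $Y$ the $M\times T$ matrix of outputs, both real, and let
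\[
T\to\infty,\qquad N/T\to n\in(0,1),\qquad M/T\to m\in(0,1).
\]
Whitening replaces the rows of $X$ and of $Y$ by orthonormal bases of their spans. This gives matrices $\hat X$ and $\hat Y$, and the object of interest is $G=\hat Y\hat X^\top$. Let $V\subset\mathbb R^T$ be the row space of $X$. Then $P=\hat X^\top\hat X$ is the orthogonal projector on $V$, and $Q=\hat Y^\top\hat Y$ is the orthogonal projector on the row space of $Y$. Since $PQP=\hat X^\top(G^\top G)\hat X$, the eigenvalues $\lambda_1,\dots,\lambda_T\in[0,1]$ of $PQP$ are the squared singular values of $G$, completed by zeros. In the normalization of \cite{BLMP}, we want the limit of
\[
\rho_T=\frac1T\sum_{k=1}^T\delta_{\sqrt{\lambda_k}} .
\]

Independence of $X$ and $Y$ cannot be the only hypothesis, since any two deterministic matrices are independent. We make the benchmark precise as follows.
\begin{itemize}
\item[(i)] $X=LZ$, where $L$ is any invertible $N\times N$ matrix. The entries of $Z$ are independent, with mean zero and variance one, and
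\[
\kappa(K)=\sup_{T,i,t}\E\big[Z_{it}^2\,\mathbf 1_{Z_{it}^2>K}\big]\to0\qquad(K\to\infty).
\]
\item[(ii)] $Y$ is independent of $Z$, and $(\operatorname{rank}Y)/T\to m$ almost surely.
\end{itemize}
The condition on $\kappa$ is automatic if all entries have one fixed distribution. The condition on the rank is automatic if $Y$ has full rank, as assumed in \cite{BLMP}. The matrix $L$ allows the inputs to be correlated with each other. It plays no further role, because $V$ is spanned by the rows $\xi_1,\dots,\xi_N$ of $Z$, which we view as column vectors. We condition on $Y$ throughout, so that $Q$ is deterministic and $\Tr Q/T\to m$.

The distribution of the entries enters only through the usual law of large numbers for quadratic forms (compare \cite{Yaskov}). If $\xi$ is a row of $Z$ and $A$ is a matrix independent of $\xi$ with operator norm at most one, then for every $K>0$
\begin{equation}\label{lln}
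\E\,|\xi^\top A\xi-\Tr A|\le\sqrt{2T}+K\sqrt T+2T\kappa(K).
\end{equation}
Indeed, fix $A$. The products $\xi(t)\xi(t')$ with $t<t'$ are orthonormal, so the off-diagonal part of $\xi^\top A\xi$ has second moment at most $2\Tr AA^\top\le2T$. In the remaining part $\sum_tA_{tt}(\xi(t)^2-1)$, split each $\xi(t)^2$ according to whether it exceeds $K$, and center both pieces. The bounded pieces give a sum of variance at most $K^2T$, and the others a sum of mean absolute value at most $2T\kappa(K)$. This proves (\ref{lln}). We choose $K=T^{1/4}$ and let $\Delta$ be one plus the right-hand side, so that $\Delta=o(T)$.

\section{Singular values from a two-by-two table}

How can one see the spectrum of $PQP$ without taking powers of this matrix? We deform $V$ and follow a single trace. Fix $0<\theta<1$, and put
\[
Q'=I-Q,\qquad H=\sqrt\theta\,Q+Q' .
\]
Let $\Pi$ be the orthogonal projector on $HV$. Choose an orthonormal basis $(f_k)$ of $V$ made of eigenvectors of $PQP$, so that $f_k^\top Qf_l=\lambda_k\delta_{kl}$. The vectors $Hf_k$ are again orthogonal, with $|Hf_k|^2=1-\lambda_k+\theta\lambda_k$ and $|QHf_k|^2=\theta\lambda_k$. The other eigenvalues of $PQP$ are zero, and therefore
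\begin{equation}\label{tilt}
x_T\equiv\frac1T\Tr Q\Pi=\frac1T\sum_{k=1}^T\frac{\theta\lambda_k}{1-\lambda_k+\theta\lambda_k}.
\end{equation}
As a function of $\theta$, this is the Stieltjes transform of the spectrum up to a change of variables.\footnote{With $z=1/(1-\theta)$ one has $H^2=I-Q/z$. The deformation is thus a geometric form of the classical equation $\det X(z-Q)X^\top=0$ for the squared canonical correlations \cite{Wachter}.} It remains to find its limit.

\paragraph{The table.} The space $HV$ is spanned by the independent vectors $w_i=H\xi_i$. To avoid small denominators we use the standard ridge approximation of $I-\Pi$,
\[
R=(I+W/\epsilon)^{-1},\qquad W=\sum_{i=1}^Nw_iw_i^\top,\qquad\epsilon=\sqrt{\Delta T}.
\]
Note that $0\le I-R\le\Pi$, and that both $\Delta/\epsilon$ and $\epsilon/T$ tend to zero. Our table is
\[
\begin{pmatrix}a&b\\ c&d\end{pmatrix}
=\begin{pmatrix}\Tr Q(I-R)&\Tr Q'(I-R)\\ \Tr QR&\Tr Q'R\end{pmatrix}.
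\]
Its entries are non-negative, and its column sums are $\Tr Q$ and $T-\Tr Q$.

Let $R_i$ be defined like $R$ with $w_i$ left out, and set
\[
u_i=w_i^\top QR_iw_i,\qquad v_i=w_i^\top Q'R_iw_i,\qquad q_i=u_i+v_i=w_i^\top R_iw_i\ge0 .
\]
Since $R^{-1}R_iw_i=(1+q_i/\epsilon)w_i$, we have
\[
I-R=\frac{RW}{\epsilon}=\sum_i\frac{R_iw_iw_i^\top}{\epsilon+q_i}.
\]
Taking the trace against $Q$ and against $Q'$ gives
\begin{equation}\label{ab}
a=\sum_i\frac{u_i}{\epsilon+q_i},\qquad b=\sum_i\frac{v_i}{\epsilon+q_i}.
\end{equation}
Now apply (\ref{lln}) to $\xi_i$ with $A=HQR_iH$ and with $A=HQ'R_iH$, whose traces are $\theta\Tr QR_i$ and $\Tr Q'R_i$. These traces differ from $\theta c$ and $d$ by at most one, because $R_i-R$ lies between $0$ and $I$ and has rank at most one. Hence
\begin{equation}\label{err}
e_i\equiv|u_i-\theta c|+|v_i-d|\qquad\text{satisfies}\qquad\E\,e_i\le2\Delta .
\end{equation}
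In words, each $w_i$ brings about one unit to the first row of the table, and divides it between $a$ and $b$ in about the proportion $\theta c:d$. We now make both statements precise.

\paragraph{Its odds ratio and margins.} By (\ref{ab}),
\[
|ad-\theta bc|=\Big|\sum_i\frac{d\,(u_i-\theta c)-\theta c\,(v_i-d)}{\epsilon+q_i}\Big|\le\frac T\epsilon\sum_ie_i ,
\]
so that (\ref{err}) gives
\begin{equation}\label{odds}
\E\,|ad-\theta bc|\le2NT\Delta/\epsilon=o(T^2).
\end{equation}
Again by (\ref{ab}), $N-a-b=\sum_i\epsilon/(\epsilon+q_i)\ge0$. In particular $c+d\ge T-N$, so that $\theta(T-N)\le\theta c+d\le q_i+e_i$ for every $i$. It follows that
\[
\theta(T-N)(N-a-b)\le\sum_i\frac{\epsilon\,(q_i+e_i)}{\epsilon+q_i}\le\sum_i(\epsilon+e_i).
\]
The right-hand side has mean $o(T^2)$, and $n<1$. Therefore
\begin{equation}\label{margin}
\E\,|N-a-b|=o(T).
\end{equation}
This also removes the ridge. The matrix $\Pi-(I-R)$ is non-negative with trace at most $N-a-b$, and so $0\le Tx_T-a\le N-a-b$. Together with the column sums, this shows that
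\[
\frac1T\begin{pmatrix}a&b\\ c&d\end{pmatrix}
-\begin{pmatrix}x_T&n-x_T\\ m-x_T&1-m-n+x_T\end{pmatrix}\longrightarrow0\qquad\text{in }L^1 .
\]
All these entries are bounded, so (\ref{odds}) says that $\E|F(x_T)|\to0$, where
\begin{equation}\label{F}
F(x)=x\,(1-m-n+x)-\theta\,(n-x)(m-x).
\end{equation}
This quadratic has leading coefficient $1-\theta>0$, and $F(0)<0$. Its roots thus satisfy $x_-<0<x_+$. Since $x_T\ge0$, we have $|F(x_T)|\ge(1-\theta)\,|x_-|\,|x_T-x_+|$, and we conclude that $x_T\to x_+$ in $L^1$.

The convergence is also almost sure. McDiarmid's inequality \cite{McD} states that if a function of $N$ independent arguments changes by at most one when any one argument is changed, then it deviates from its mean by $r$ or more with probability at most $2e^{-2r^2/N}$. This applies to $\Tr Q\Pi$, because adding a vector to a spanning set increases this trace by a number in $[0,1]$. Taking for $r$ an arbitrarily small multiple of $T$, the Borel-Cantelli lemma gives $x_T\to x_+$ almost surely.

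\paragraph{The spectrum.} Put $z=1/(1-\theta)>1$ and $S_T(z)=T^{-1}\sum_k(z-\lambda_k)^{-1}$. Equations (\ref{tilt}) and (\ref{F}) become
\begin{equation}\label{quad}
x_T=(z-1)\big(zS_T(z)-1\big),\qquad zF(x)=x^2+(z-m-n)x-(z-1)mn .
\end{equation}
The discriminant is $D(z)=(z-m-n)^2+4mn(z-1)=(z-\gamma_-)(z-\gamma_+)$, where
\begin{equation}\label{edges}
\gamma_\pm=n+m-2mn\pm2\sqrt{mn(1-n)(1-m)} .
\end{equation}
These two numbers equal $\big(\sqrt{m(1-n)}\pm\sqrt{n(1-m)}\big)^2$ and lie in $[0,1]$. Inserting the positive root $x_+$, we find that almost surely, for all rational $z>1$,
\begin{equation}\label{S}
S_T(z)\longrightarrow S(z)=\frac{z+m+n-2+\sqrt{D(z)}}{2z(z-1)} .
\end{equation}

Let $\mu$ be any weak limit point of the probability measures $T^{-1}\sum_k\delta_{\lambda_k}$ on $[0,1]$. By (\ref{S}) and analytic continuation, $\int(z-\lambda)^{-1}d\mu(\lambda)=S(z)$ for all complex $z\notin[0,1]$. Here $\sqrt D$ is the branch that is analytic off $[\gamma_-,\gamma_+]$ and behaves as $z$ at infinity. Its values at $0$ and $1$ are $-|m-n|$ and $|1-m-n|$, and on the upper side of the cut it equals $i\sqrt{|D|}$.

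We now use Stieltjes inversion. The mass of $\mu$ at a point $\lambda$ is $\lim_{y\downarrow0}iyS(\lambda+iy)$. This gives $1-\min(m,n)$ at $0$ and $\max(m+n-1,0)$ at $1$. On the interval $(0,1)$, to which $S$ extends continuously from above, $\mu$ has the density
\[
-\frac1\pi\,\Im S(\lambda+i0)=\frac{\Re\sqrt{(\lambda-\gamma_-)(\gamma_+-\lambda)}}{2\pi\lambda(1-\lambda)} .
\]
There is thus only one limit point, and by compactness the whole sequence converges. Setting $\lambda=s^2$ completes the proof of the central result of \cite{BLMP}.

\medskip
\noindent\textbf{Theorem.} \emph{Assume (i) and (ii), with any $n,m\in(0,1)$. Then, almost surely, $\rho_T$ converges weakly to the probability distribution on $[0,1]$ given by}
\begin{equation}\label{result}
\begin{split}
\rho(s)={}&\max(1-n,1-m)\,\delta(s)+\max(m+n-1,0)\,\delta(s-1)\\
&+\frac{\Re\sqrt{(s^2-\gamma_-)(\gamma_+-s^2)}}{\pi s(1-s^2)},
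\end{split}
\end{equation}
\emph{with $\gamma_\pm$ as in (\ref{edges}).}

\section{Application: standardized series and random subspaces}

In practice each series is standardized with its empirical mean and variance before $G$ is formed. The theorem is unaffected. Rescaling does not change a row space, and centering $Y$ changes its rank by at most one. Centering $X$ replaces $V$ by a space $V^\circ$ with $V^\circ+\mathbb R\mathbf 1=V+\mathbb R\mathbf 1$, where $\mathbf 1$ is the constant series. The trace $\Tr Q\Pi$ therefore changes by at most one. Since (\ref{tilt}) holds for every subspace, the limit (\ref{S}) is the same.

For discrete data the matrices need not have full rank, and we have not assumed that they do. In fact $N\ge\operatorname{rank}Z=\Tr\Pi\ge a+b$, so (\ref{margin}) and McDiarmid's inequality give $(\operatorname{rank}Z)/T\to n$ almost surely. The same argument shows that the rank condition in (ii) holds whenever $Y$ is itself generated as in (i). The theorem thus contains the case of two independent arrays of finite variance treated in \cite{YP}.

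Finally, if $Z$ is Gaussian then $V$ is a uniformly random subspace, and the singular values of $G$ are the cosines of its principal angles with the row space of $Y$. For $n=m=1/2$ the continuous part of (\ref{result}) is $ds/(\pi\sqrt{1-s^2})$, so these angles become uniformly distributed on $[0,\pi/2]$. Aubrun \cite{Aubrun} deduced this from free probability and asked for a direct proof. Section~3 provides one.

\section{Conclusions and extensions}

The proof rests on two facts. Contracting the inputs along the outputs turns the Stieltjes transform into one entry of a two-by-two table, Eq.~(\ref{tilt}). This table has asymptotic margins $n$ and $m$ and odds ratio $\theta$, Eqs.~(\ref{odds}) and (\ref{margin}).

The two stages of the earlier finite variance proof, solving the Gaussian model and then transferring the answer, are replaced by this one computation. We never need a bound on the extreme singular values of the data, and all estimates are on real quantities. The cases $n+m<1$ and $n+m\ge1$ are treated together. Beyond elementary analysis, the only results quoted are Stieltjes inversion and McDiarmid's inequality, and the latter serves only to pass from convergence in mean to almost sure convergence.

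Independence in time was used only to obtain (\ref{lln}). The theorem therefore holds for any independent rows $\xi_i$ such that $\E|\xi_i^\top A\xi_i-\Tr A|=o(T)$, uniformly in $i$ and in deterministic $A$ of norm at most one. On the other hand, here as in \cite{BLMP}, Eq.~(\ref{result}) describes a density and does not exclude $o(T)$ singular values outside the band. The behavior of the largest one is a separate question, treated under stronger assumptions in \cite{Johnstone,FY}.

\section*{Appendix: the free case}

One may also read \cite{BLMP} as asserting (\ref{result}) for any asymptotically free pair of orthogonal projectors, whatever its origin. We show here that such a pair leads to the same quadratic. This is not used above, and we claim no novelty for the method, which uses the derivation introduced by Voiculescu in \cite{Lib}.

Consider the algebra generated by two symbols $p,q$ with the relations $p^2=p$ and $q^2=q$. Suppose that $\tau(A)=\lim T^{-1}\Tr A(P,Q)$ exists for every element $A$, with $\tau(p)=n$ and $\tau(q)=m$. Freeness means that $\tau$ vanishes on every non-empty alternating product of $p-n$ and $q-m$. Define a linear map $\partial$ by
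\[
\partial p=p\otimes1-1\otimes p,\quad\partial q=\partial1=0,\quad\partial(AB)=(\partial A)(1\otimes B)+(A\otimes1)(\partial B).
\]
These rules respect the two relations, and $\partial(p-n)=(p-n)\otimes1-1\otimes(p-n)$. So $\partial$ sends a non-empty alternating product of $p-n$ and $q-m$ to a signed sum of terms $A\otimes B$, each obtained by cutting the product in two. At least one of the two pieces is non-empty, whence $\tau(A)\tau(B)=0$. These products and $1$ span the algebra, so $(\tau\otimes\tau)\partial=0$ identically. Applied to $(pq)^{k+1}$, this reads
\[
\sum_{j=0}^k\tau\big((pq)^jp\big)\,\tau\big(q(pq)^{k-j}\big)=\sum_{j=0}^k\tau\big((pq)^j\big)\,\tau\big((pq)^{k+1-j}\big).
\]
For $j\ge1$, cyclicity of the trace gives $\tau((pq)^jp)=\tau(q(pq)^j)=\tau((pq)^j)$. For $z>1$, put
\[
\psi=\sum_{j\ge1}\tau\big((pq)^j\big)z^{-j}=\lim_{T\to\infty}\big(zS_T(z)-1\big)\ge0 .
\]
Multiplying the previous identity by $z^{-k}$ and summing over $k\ge0$, we get
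\[
(n+\psi)(m+\psi)=z\psi(1+\psi).
\]
By (\ref{quad}), this says that $\lim x_T=(z-1)\psi$ is a non-negative root of $F$, and hence equals $x_+$. Equations (\ref{S}) and (\ref{result}) follow as in Section~3.

\begin{thebibliography}{99}

\bibitem{BLMP} J.-P. Bouchaud, L. Laloux, M. A. Miceli, M. Potters, \emph{Large dimension forecasting models and random singular value spectra}, arXiv preprint (2005); Eur. Phys. J. B \textbf{55} (2007), 201--207.

\bibitem{Wachter} K. W. Wachter, \emph{The limiting empirical measure of multiple discriminant ratios}, Ann. Statist. \textbf{8} (1980), 937--957.

\bibitem{VDN} D. V. Voiculescu, K. J. Dykema, A. Nica, \emph{Free Random Variables}, CRM Monograph Series 1, Amer. Math. Soc., 1992.

\bibitem{Kunisky} D. Kunisky, \emph{Generic MANOVA limit theorems for products of projections}, arXiv:2301.09543.

\bibitem{Probes} \emph{Asymptotic equivalence of resolvent statistics with data-dependent probes}, arXiv:2612.49118, Corollary 4.2.

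\bibitem{Collins} B. Collins, \emph{Product of random projections, Jacobi ensembles and universality problems arising from free probability}, Probab. Theory Related Fields \textbf{133} (2005), 315--344.

\bibitem{BG} A. Bykhovskaya, V. Gorin, \emph{Canonical correlation analysis: review}, arXiv:2411.15625, Chapters 2 and 3.

\bibitem{YP} Y. Yang, G. Pan, \emph{The convergence of the empirical distribution of canonical correlation coefficients}, Electron. J. Probab. \textbf{17} (2012), no. 64.

\bibitem{Zhang} X. Zhang, \emph{The limiting spectral distribution of the sample canonical correlation matrix}, arXiv:2309.13369.

\bibitem{SB} J. W. Silverstein, Z. D. Bai, \emph{On the empirical distribution of eigenvalues of a class of large dimensional random matrices}, J. Multivariate Anal. \textbf{54} (1995), 175--192.

\bibitem{Yaskov} P. Yaskov, \emph{A short proof of the Marchenko-Pastur theorem}, arXiv:1506.04922.

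\bibitem{DLLM} M. Derezi\'nski, F. Liang, Z. Liao, M. W. Mahoney, \emph{Precise expressions for random projections: low-rank approximation and randomized Newton}, arXiv:2006.10653.

\bibitem{McD} C. McDiarmid, \emph{On the method of bounded differences}, in Surveys in Combinatorics 1989, Cambridge Univ. Press, 148--188.

\bibitem{Aubrun} G. Aubrun, \emph{Principal angles between random subspaces and polynomials in two free projections}, Confluentes Math. \textbf{13} (2021), no. 2, 3--10.

\bibitem{Johnstone} I. M. Johnstone, \emph{Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy--Widom limits and rates of convergence}, Ann. Statist. \textbf{36} (2008), 2638--2716.

\bibitem{FY} F. Yang, \emph{Sample canonical correlation coefficients of high-dimensional random vectors: local law and Tracy-Widom limit}, arXiv:2002.09643.

\bibitem{Lib} D. Voiculescu, \emph{The analogues of entropy and of Fisher's information measure in free probability theory, VI: liberation and mutual free information}, Adv. Math. \textbf{146} (1999), 101--166.

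\end{thebibliography}
\end{document}
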